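# How Many Hidden Units Does a Logical Implication Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Tran (2017) encodes a logical implication on $n$ variables in a restricted Boltzmann machine (RBM) with $n-1$ hidden units. We ask whether fewer units can suffice when the weights are unrestricted. For exact representation they cannot, at any temperature. The count $n-1$ stays optimal up to an error of $n^{-\Theta(n)}$ in the minimised energy, and no further. Any inverse-polynomial error saves a constant fraction of the units, yet $\Omega(n/\log^2 n)$ units are needed for every fixed error below $1/2$. Finally, exact representation needs $n^{1-o(1)}$ hidden units even if the visible units may be connected to each other. Hence Ishikawa's quadratisation of a positive monomial is nearly optimal among those whose auxiliary variables do not interact.

## 1 Introduction

Neural-symbolic systems store logical knowledge in the parameters of a network. In an energy-based network, this means giving low energy to the assignments that satisfy a formula. The cost of doing so is the number of hidden units, and for most knowledge bases the basic item to be paid for is a single rule.

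Tran (2017) uses strict disjunctive normal forms (SDNFs) to encode an implication in an RBM with one hidden unit per literal of its body. This is compared there with Penalty logic (Pinkas 1995) and with universal approximation (Le Roux and Bengio 2008), but not with the best possible encoding. A conjunction of any length takes one hidden unit, and an implication is the negation of a conjunction. Moreover, logarithmically many hidden units suffice in a fully connected network. One might therefore expect a much smaller RBM.

We show that the SDNF count is exactly optimal, and we determine the order of precision at which it ceases to be. We also prove nearly linear lower bounds for coarse approximation and for networks with visible connections.

Section 2 fixes notation and reviews earlier bounds. Section 3 proves optimality, Section 4 treats approximation, and Section 5 adds visible connections. Section 6 states what remains open.

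## 2 Background and Related Work

An RBM with visible units $x\in\{0,1\}^n$ and hidden units $h\in\{0,1\}^m$ has energy
$$E(x,h)=-\ell(x)-\sum_{j=1}^m h_jL_j(x),$$
where $\ell$ and the $L_j$ are affine. Define its *score* at temperature $\tau\ge0$ by
$$g_\tau(x)=\ell(x)+\sum_{j=1}^m\phi_\tau(L_j(x)),\qquad \phi_\tau(t)=\tau\ln(1+e^{t/\tau}),\qquad \phi_0(t)=t_+=\max(t,0).$$
Then $g_0=-\min_hE$, and for $\tau>0$ the score is the negative free energy. The formula defines a convex function on $\mathbb R^n$. We write $g$ for $g_0$, and $\log$ for $\log_2$.

Tran calls a formula *equivalent* to an RBM if its truth value is $Ag+B$ for constants $A>0$ and $B$. The constants can be absorbed into the parameters. An implication on $n$ distinct variables is a clause, and substituting $1-x_i$ for some of the $x_i$ turns it into $\mathrm{OR}_n$. Up to scaling, the SDNF encoding is then the identity
$$\mathrm{OR}_n(x)=x_1+\sum_{p=2}^n\Big(x_p-\sum_{t<p}x_t\Big)_+ .\tag{1}$$

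Linear-size clause encodings are used by Tran and d'Avila Garcez (2021) and in the MaxSAT solver of Warde-Farley et al. (2023), which fits its OR gates numerically. For general symmetric functions, Martens et al. (2013) use $O(n^2)$ hidden units and Gu, Huang and Yang (2019) use $O(n)$. The exponential lower bounds of Martens et al., and their extensions by Reinhart and De les Coves (2026), concern inner products and restrict the weights.

In pseudo-Boolean optimisation, representing a clause is known as quadratising a positive monomial. If all connections are allowed, $\lceil\log n\rceil-1$ hidden units are necessary and sufficient (Boros, Crama and Rodríguez-Heck 2020). If only hidden–hidden connections are forbidden, $\lfloor(n-1)/2\rfloor$ suffice (Ishikawa 2011). For a clause in the latter model, or in an RBM, we know of no earlier lower bound beyond the logarithmic one. Anthony et al. (2016) prove $\Omega(\sqrt n)$ for parity in the latter model by slicing the cube with hyperplanes, an idea that we adapt in Section 5.

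## 3 Theoretical Study

### 3.1 Exact Representation

We treat a knowledge base of independent rules. A single rule is the case $k=1$.

**Theorem 1.** *Let $C_1,\dots,C_k$ be nonempty sets partitioning the $n$ variables, and let $w_1,\dots,w_k>0$. If an RBM satisfies*
$$g_\tau(x)=\sum_{c=1}^k w_c\max_{i\in C_c}x_i\qquad\text{for all }x\in\{0,1\}^n$$
*at some temperature $\tau\ge0$, then $m\ge n-k$. At $\tau=0$, identity (1) attains this bound.*

*Proof.* Suppose $m+k<n$. Then some $z\ne0$ is annihilated by the linear part of every $L_j$ and has sum zero on every $C_c$. Replacing $z$ by $-z$ if necessary, assume that $\ell$ does not decrease along $z$.

Let $x$ be the indicator vector of $\{i:z_i<0\}$, and put $p=x+tz$ with $0<t<1/\|z\|_\infty$. Then $p\in[0,1]^n$ and $g_\tau(p)\ge g_\tau(x)$.

Let $U$ be uniform on $[0,1]$ and set $X_i=\mathbf 1[p_i>U]$. Since $\mathbb EX=p$, convexity gives
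$$g_\tau(p)\le\mathbb E\,g_\tau(X)=\sum_c w_c\max_{i\in C_c}p_i .$$
If $z$ vanishes on $C_c$, so do $p$ and $x$. Otherwise $z$ has a negative entry in $C_c$, so $\max_{C_c}x_i=1>\max_{C_c}p_i$. The second case occurs at least once. Hence $g_\tau(p)<g_\tau(x)$, a contradiction. ∎

The proof uses only that the score is an affine function plus a convex function of $m$ linear forms. It therefore also bounds the width of the first hidden layer of a deep Boltzmann machine.

**Example 1.** For $y\leftarrow x_1\wedge\neg x_2\wedge\neg x_3$, Tran (2017) lists encodings with 15, 4 and 3 hidden units. By Theorem 1, none has 2.

### 3.2 Very Small Errors

**Definition 1.** Let $m(n,\varepsilon)$ be the least number of hidden units in an RBM with $|g(x)-\mathrm{OR}_n(x)|\le\varepsilon$ for all $x\in\{0,1\}^n$.

Put $r=m+1$, and let $W$ be the $n\times r$ matrix whose columns are the gradients of $\ell,L_1,\dots,L_m$. For a vertex $x$ of the cube, define
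$$\eta(x)=\big(1,\mathbf 1[L_1(x)>0],\dots,\mathbf 1[L_m(x)>0]\big),\qquad \sigma(x)=W\eta(x).$$
We call $\sigma(x)$ the *slope* at $x$. Coordinate $i$ is *wrong* at $x$ if $(2x_i-1)\sigma_i(x)<0$.

**Lemma 1.** *For all vertices $x,y$ we have $\sigma(x)\cdot(y-x)\le g(y)-g(x)$. In particular,*
$$\sum_{i\text{ wrong at }x}|\sigma_i(x)|\le\max_yg(y)-g(x).$$

*Proof.* The slope is a subgradient of $g$ at $x$. For the second claim, obtain $y$ by flipping all the wrong coordinates of $x$. ∎

**Theorem 2.** *If $n\ge2$ and $0\le\varepsilon\le\frac14n^{-(n+3)/2}$, then $m(n,\varepsilon)=n-1$.*

*Proof.* Suppose $r\le n-1$. For every vertex $x\ne0$, Lemma 1 gives
$$(2x_i-1)\sigma_i(x)\ge-2\varepsilon\ \text{ for all }i,\qquad \sigma(x)\cdot x\ge1-2\varepsilon\ge\tfrac12 .$$
Choose an index $i(x)$ with $x_{i(x)}=1$ and $\sigma_{i(x)}(x)\ge1/(2n)$.

We repair the signs one row of $W$ at a time. Fix $i$, put $u_x=(2x_i-1)\eta(x)$, and consider the cone
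$$\mathcal C_i=\{v\in\mathbb R^r: u_x\cdot v\ge0\text{ for all }x\ne0\}.$$
We claim that if $i(x^0)=i$, then some $v\in\mathcal C_i$ has $v\cdot\eta(x^0)>0$.

Otherwise Farkas' lemma gives $-\eta(x^0)=\sum_x\lambda_xu_x$ with $\lambda_x\ge0$. By Carathéodory's theorem, we may assume that the vectors $u_x$ used are linearly independent. All entries lie in $\{0,\pm1\}$, so Cramer's rule and Hadamard's inequality give $\lambda_x\le r^{r/2}$. Taking the inner product with row $i$ of $W$ yields
$$\frac1{2n}\le\sigma_i(x^0)\le2\varepsilon\, r^{r/2+1}<\frac1{2n}.$$
This proves the claim.

Adding the vectors so obtained, we get $v_i\in\mathcal C_i$ with $v_i\cdot\eta(x)>0$ whenever $i(x)=i$. As $r<n$, there is a relation $\sum_iz_iv_i=0$ in which some $z_i$ is positive. Let $x$ be the indicator vector of $\{i:z_i>0\}$. Every term of $\sum_iz_i\,v_i\cdot\eta(x)$ is nonnegative, and the term $i(x)$ is positive. This is a contradiction. ∎

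## 4 Approximate Representation of Implications

### 4.1 Saving Hidden Units

The determinant in the last proof reflects a real obstruction: ill-conditioned sign matrices can be turned into smaller RBMs. Alon and Vu (1997) construct sign matrices with an extremely small singular value. We need many small singular values at once. We obtain them by sharing auxiliary equations, in the spirit of Lindström's (1965) coin weighing.

**Lemma 2.** *Let $M\ge2$ and $k,J\ge1$ be integers with $kJ\le M^3$, and put $K=3M^3$. There are an invertible matrix $D\in\{0,\pm1\}^{K\times K}$, a set $\mathcal E$ of $k$ coordinates, and a linear map $Y:\mathbb R^{\mathcal E}\to\mathbb R^K$ such that*
$$(Yt)_{\mathcal E}=t,\qquad\|DYt\|_\infty\le M^{1-J}\|t\|_\infty .$$

*Proof.* Take the $M^3$ points $(\alpha,\beta)\in[M^2]\times[M]$. Take also the $2M^3$ lines $\alpha+s\beta=c$, indexed by $(s,c)\in[M]\times[2M^2]$, some of which may be empty. Each point lies on $M$ lines, and two points share at most one line. Choose $k$ disjoint sequences $(a_1,\dots,a_J)$ of distinct points, called chains, and let $\mathcal E$ consist of their last points.

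There is one coordinate $y$ and one row $\rho$ of $D$ for each line $\Gamma$ and each point $a$:
$$\rho_\Gamma=y_\Gamma+\sum_{a\in\Gamma}y_a,\qquad 
\rho_a=\begin{cases}y_a+My_{a'}-\sum_{\Gamma\ni a'}\rho_\Gamma&\text{if }a'\text{ immediately precedes }a\text{ in a chain},\\ y_a&\text{if }a\text{ has no predecessor}.\end{cases}$$
In the first case $y_{a'}$ cancels, and every other coordinate is subtracted at most once. So all coefficients lie in $\{0,\pm1\}$.

If all rows vanish, the point coordinates vanish successively along the chains, and then so do the line coordinates. Thus $D$ is invertible.

To define $Yt$, set $y_{a_l}=(-M)^{l-J}t_{a_J}$ on each chain and set the other point coordinates to zero. Choose each $y_\Gamma$ so that $\rho_\Gamma=0$. The only rows that can be nonzero are $\rho_{a_1}=(-M)^{1-J}t_{a_J}$. ∎

Call an RBM *good* if $g(0)=0$ and $|g(x)-1|\le\varepsilon$ at every other vertex. The next lemma exchanges an approximate linear relation among hidden inputs for a variable.

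**Lemma 3.** *Consider a good RBM.*

*(a) It extends to a good RBM with one more variable and one more hidden unit.*

*(b) Let $U$ be a set of its hidden units, with inputs $Vx+\beta\in\mathbb R^U$. Let $d\in\{0,\pm1\}^U$ be nonzero, with $|d\cdot Vx|\le\varepsilon$ at every vertex. Let $u,v\in\mathbb R^U$ be such that $u$ vanishes exactly on the support of $d$, and $v$ agrees with $d$ on that support. Then the RBM extends to a good RBM with two more variables and one more hidden unit outside $U$. The two new columns of $V$ lie in $\operatorname{span}(u,v)$.*

*Proof.* (a) Give the new variable $y$ negative weights large enough to switch off all the old hidden units. Take $C\ge\max_x|\ell(x)|$, and add to the score
$$(\ell(x)+C-2Cy)_+-\ell(x)-C+(C+1)y .$$
The score is unchanged when $y=0$ and equals $1$ when $y=1$.

(b) Scale $u$ so that $|u_j|>|v_j|$ outside the support of $d$. Then $u-v$ and $u+v$ have no zero entries. If $o$ is the indicator vector of the positive entries of $u-v$, then $o+d$ is that of $u+v$.

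Give the new variables $y_1,y_2$ the columns $v^1=t_1(u-v)$ and $v^2=t_2(u+v)$. Choose $t_2$ large, and then $t_1$ large in terms of $t_2$. For every $x$, the active units in $U$ are then given by $o$ if $y_1=1$, and by $o+d$ if $y=(0,1)$. Let either new variable switch off all the old units outside $U$, and give $y_i$ the visible bias $-o\cdot v^i$.

Put $\lambda(x)=\ell(x)+o\cdot(Vx+\beta)$ and $C=d\cdot(\beta+v^2)-1$. The score is now
$$\begin{cases}g(x)&\text{if }y=(0,0),\\ \lambda(x)&\text{if }y_1=1,\\ \lambda(x)+C+1+d\cdot Vx&\text{if }y=(0,1).\end{cases}$$
Since $d\cdot v^2=t_2\|d\|_1$ and $\lambda$ does not depend on $t_2$, we may assume $C\ge\max_x|\lambda(x)|$. Add
$$\big(\lambda(x)+C-2C(y_1+y_2)\big)_+-\lambda(x)-C+(C+1)y_1 .$$
The three values become $g(x)$, $1$ and $1+d\cdot Vx$. ∎

**Theorem 3.** *There is an absolute constant $c>0$ such that, for $n\ge2$ and $0<\varepsilon<1/2$,*
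$$m(n,\varepsilon)\le n-1-\left\lfloor\frac{c\,n\log n}{\log(n/\varepsilon)}\right\rfloor .$$

*Proof.* By taking $c$ small we may assume $n\ge160$. Put
$$M=\lfloor(n/20)^{1/3}\rfloor,\qquad J=1+\left\lceil\frac{\log(2n/\varepsilon)}{\log M}\right\rceil,\qquad k=\lfloor M^3/J\rfloor .$$
As $M^3/J=\Omega(n\log n/\log(n/\varepsilon))$, it suffices to save $k$ units, and we may assume $k\ge1$. Take $K,D,\mathcal E,Y$ from Lemma 2.

Let $U$ have $4K$ units, and write vectors in $\mathbb R^U$ as $(p,p',s,s')$ with four blocks of length $K$. For $b\in[K]$, define $d_b,e_b\in\{0,\pm1\}^U$ as the linear forms
$$d_b=(D(p-p'))_b+s_b+s'_b,\qquad e_b=s_b+s_b'.$$

*The initial RBM.* Use (1) on $2K+k+1$ variables, assigning its $2K+k$ inputs to the units $p$, $s$ and $p'_{\mathcal E}$. Define the linear parts of the remaining inputs by
$$s'=-s,\qquad p-p'=Y(p_{\mathcal E}-p'_{\mathcal E}).$$
Give these remaining units biases so negative that they are inactive at every vertex. This RBM is good, and at every vertex
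$$e_b\cdot Vx=0,\qquad|d_b\cdot Vx|\le2nM^{1-J}\le\varepsilon .$$

*The extensions.* Apply Lemma 3(b) to $e_1,\dots,e_K$ and then to $d_1,\dots,d_K$. Each time we choose $u$ and $v$ orthogonal to all the forms not yet used, so the bounds on those forms are preserved.

- For $e_b$, let $\delta_b$ be the $b$th unit vector, and take
$$u=(\mathbf 1,\ \mathbf 1,\ \mathbf 1-\delta_b,\ \delta_b-\mathbf 1),\qquad v=(-2D^{-1}\delta_b,\ 0,\ \delta_b,\ \delta_b).$$
Both are orthogonal to every $d_{b'}$, and to every $e_{b'}$ with $b'\ne b$.
- For $d_b$, start with $v=d_b$ and with $u$ the indicator vector of the zeros of $d_b$. For each $b'\ne b$, reset the entries $s_{b'},s'_{b'}$ of each vector to nonzero values that make it orthogonal to $d_{b'}$. These two entries occur in no other form among $d_1,\dots,d_K$.

We obtain a good RBM with $6K$ hidden units and $6K+k+1\le20M^3\le n$ variables. Lemma 3(a) pads it to $n$ variables and $n-1-k$ hidden units. ∎

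Theorems 2 and 3 show that the error at which $n-1$ ceases to be optimal is $n^{-\Theta(n)}$. For fixed $a>0$, an error of $n^{-a}$ already saves $\Omega(n)$ units.

### 4.2 Limits of the Saving

We now require only that, for some $R\ge1$ and $0\le\tau\le1$,
$$g_\tau(0)=0,\qquad 1\le g_\tau(x)\le R\quad\text{at all vertices }x\ne0.\tag{2}$$
After rescaling, this covers every RBM whose marginal distribution satisfies $e^{\alpha}\le P(x)/P(0)\le e^{R\alpha}$ for all $x\neq0$ and some $\alpha\ge1$.

The difficulty is that the weights may occupy many scales, as they do in Theorem 3. We will set a few variables to zero so that the rest of the network can be given polynomially bounded weights.

Assume in this subsection that $n$ is large, $r\le n$ and $R\le n$. Since $g\le g_\tau\le g+m$, the values of $g$ on the vertices differ by at most $\Delta=2n$. By Lemma 1,
$$|\sigma_i(x)|>\Delta\quad\Longrightarrow\quad x_i=\mathbf 1[\sigma_i(x)>0].\tag{3}$$
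The *face* $T\subseteq[n]$ consists of the vertices supported in $T$. We call $T$ *$B$-flat* if some vertex $x$ of this face has $|\sigma_i(x)|\le B$ for all $i\in T$.

The next two lemmas use a random fingerprint, as in sparse recovery, and isolation by subsampling (Valiant and Vazirani 1986).

**Lemma 4.** *Let $X^1,\dots,X^N$, with $N\le2n$, be independent and uniform on fixed faces $T_1,\dots,T_N$. Put $\sigma^b=\sigma(X^b)$ and $G=n^7$. Call $(b,i)$ a record if $i\in T_b$ and*
$$|\sigma_i^b|>G\max\big(\Delta,\ \max_{b'<b}|\sigma_i^{b'}|\big).$$
*The expected number of records is $O(r\log n)$.*

*Proof.* Let $\xi_1,\dots,\xi_N$ be uniform on $[n^4]$, independent of each other and of the $X^b$. Put
$$Z_b=\sum_{b'\le b}\eta(X^{b'}),\qquad Z_b'=\sum_{b'\le b}\xi_{b'}\eta(X^{b'}),\qquad Y_b=(Z_b,Z_b').$$
By independence, $H(Y_b\mid X^b,\xi)=H(Y_{b-1}\mid\xi)$. The mutual informations therefore telescope:
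$$\sum_bI(X^b;Y_b\mid\xi)=H(Y_N\mid\xi)\le2r\log(2n^5+1).\tag{4}$$

From $Y_b$ and $\xi$ one can compute, for each $i\in T_b$,
$$u=(WZ_b)_i=\sum_{b'\le b}\sigma_i^{b'},\qquad v=\big(W(Z'_b-\xi_bZ_b)\big)_i=\sum_{b'<b}(\xi_{b'}-\xi_b)\sigma_i^{b'}.$$
If $|u|>2n(|v|+\Delta)$, we guess that $X_i^b=\mathbf 1[u>0]$. Let $\mu=\max_{b'<b}|\sigma_i^{b'}|$, with $\mu=0$ when $b=1$.

Every record produces a guess. Indeed, $|v|\le2n^5\mu$ and $|u-\sigma_i^b|\le2n\mu$, while $G\ge4n^6+4n$.

A guess is correct whenever $|v|\ge\mu$. In that case $\sigma_i^b$ has the sign of $u$ and modulus above $\Delta$, so (3) applies. Also $\Pr[|v|<\mu]\le2/n^4$. To see this, fix the samples and all multipliers except that of a term attaining $\mu$; at most two of its values give $|v|<\mu$.

Let $k_b$ be the number of guesses in round $b$, and let $F_b$ indicate that one of them is false. Then $\Pr[F_b=1]\le2/n^3$, and
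$$H(X^b\mid Y_b,\xi)\le|T_b|-\mathbb Ek_b+H(F_b)+n\Pr[F_b=1].$$
Since $H(X^b\mid\xi)=|T_b|$, we get $\mathbb Ek_b\le I(X^b;Y_b\mid\xi)+O(n^{-2})$. Sum over $b$ and use (4). ∎

**Lemma 5.** *For some $B=n^{O(\log n)}$ there is a $B$-flat face $T$ with $n-|T|=O(r\log^2n)$.*

*Proof.* Put $s=\lceil\log(2n)\rceil$, $B=\Delta G^s$ and $T_1=[n]$. If $T_b$ is $B$-flat, stop and set $T=T_b$. Otherwise let $X^b$ be uniform on the face $T_b$, and credit each $i\in T_b$ with $\Pr[|\sigma_i(X^b)|>B]$. Form $T_{b+1}$ by removing the coordinates whose total credit has reached $1$.

This process is deterministic. Each round awards credit at least $1$, and no coordinate collects more than $2$. So there are at most $2n$ rounds.

Now draw the $X^b$ independently, and fix a removed coordinate $i$. With probability at least $1-1/e>1/2$, some round with $i\in T_b$ has $|\sigma_i^b|>B$. Fix such an outcome, and let $N_\kappa$ count the rounds with $i\in T_b$ and $|\sigma_i^b|>\Delta G^\kappa$. Since $2^s\ge N_0\ge\dots\ge N_s\ge1$, some $\kappa<s$ has $N_{\kappa+1}\ge N_\kappa/2$.

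Independently of the samples, choose $t$ uniformly from $[s+1]$, and keep each round independently with probability $q=2^{-t}$. One value of $t$ gives $1/4<qN_\kappa\le1/2$. For that value, with probability
$$N_{\kappa+1}\,q\,(1-q)^{N_\kappa-1}\ge1/16,$$
exactly one of the $N_\kappa$ rounds is kept and it is among the $N_{\kappa+1}$. The faces are nested, so this round is a record for $i$ in the kept subsequence.

The expected number of records is thus at least $(n-|T|)/(32(s+1))$. Lemma 4 bounds it by $O(r\log n)$ for each fixed subsequence. ∎

**Lemma 6.** *If $T$ is $B$-flat, there is an RBM on the variables $T$, with $m$ hidden units, whose matrix $W$ has entries of modulus at most $nB+3n$. On the face $T$ it has the same $g$, and its $g_\tau$ differs by at most $me^{-n}$.*

*Proof.* Let $x$ witness flatness. For each unit with $L_j(x)>0$, use $\phi_\tau(L_j)=L_j+\phi_\tau(-L_j)$ and move $L_j$ into $\ell$. Now $\ell$ has gradient $\sigma(x)$, and $\ell(x)=g(x)$. Every vertex $y$ of the face therefore satisfies
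$$L_j(y)\le g(y)-\ell(y)\le\Delta+nB.$$
Let $y^*$ maximise $L_j$ on the face. There we have
$$L_j(y)=L_j(y^*)-\sum_{i\in T}|w_{ij}|\,|y_i-y_i^*|,$$
where the $w_{ij}$ are the coefficients of $L_j$. In this expression, cap each $|w_{ij}|$ at $\Delta+nB+n$. At any vertex where $L_j$ changes, its old and new values are both at most $-n$. For such arguments, $\phi_0=0$ and $0\le\phi_\tau\le e^{-n}$. ∎

**Lemma 7.** *Consider an RBM on at most $n$ variables whose values of $g$ on the vertices differ by at most $\Delta$. Suppose that the entries of $W$ have modulus at most $\Lambda$, where $\Lambda\ge n^5$. After setting fewer than $8r$ variables to zero, one application of Lemma 6 reduces this bound to $\Lambda/n$.*

*Proof.* We use the pigeonhole argument of Siegel's lemma. Take any $8r$ variables. For the $(n+1)^{8r}$ vectors $u$ on these variables with entries in $\{0,\dots,n\}$, the image $W^\top u$ lies in $[-n^2\Lambda,n^2\Lambda]^r$. Split this box into $(2n^7)^r$ cells of side $\Lambda/n^5$. Two images share a cell. Hence some nonzero integer vector $z$ on these variables has $\|z\|_\infty\le n$ and $\|W^\top z\|_\infty\le\Lambda/n^5$.

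Choose such vectors with disjoint supports until fewer than $8r$ variables remain, and add them. The sum $z$, with support $T$, satisfies
$$1\le|z_i|\le n\quad(i\in T),\qquad\|W^\top z\|_\infty\le\Lambda/n^4 .$$
Let $x$ be the indicator vector of $\{i:z_i>0\}$. By Lemma 1,
$$\sum_{i\in T}|\sigma_i(x)|-(n+1)\Delta\le\sigma(x)\cdot z=\eta(x)\cdot W^\top z\le\Lambda/n^3 .$$
So $T$ is $B$-flat with $B=\Lambda/n^3+(n+1)\Delta$, and $nB+3n\le\Lambda/n$. ∎

**Theorem 4.** *There is an absolute constant $c>0$ such that, for $n\ge2$, every RBM satisfying (2) has*
$$m+1\ge\frac{c\,n}{(R+\log n)\log n}.$$
*In particular, $m(n,\varepsilon)=\Omega(n/\log^2n)$ for every fixed $\varepsilon<1/2$.*

*Proof.* If one of the standing assumptions fails, the claim holds for small $c$. Otherwise apply Lemmas 5 and 6, and then Lemma 7 at most $O(\log n)$ times. We obtain an RBM on $N\ge n-O(r\log^2n)$ variables whose matrix $W$ has entries of modulus at most $n^5$. It satisfies (2) up to an additive error $\gamma<1/10$.

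Put $w=\lfloor N/(8R)\rfloor$. It suffices to show that $w\le9r\log n$, so suppose otherwise.

There are at least $(8R)^w$ subsets of size $w$ of the variables. Classify their indicator vectors $x$ by the cell of side $n^{-2}$ containing $W^\top x$. There are at most $n^{9r}$ classes, so some class $\mathcal F$ has more than $(4R)^w$ members.

We pass to a spread link, as in work on sunflowers (Alweiss et al. 2021). Choose an inclusion-maximal set $S$ contained in more than $(4R)^{w-|S|}$ members of $\mathcal F$. Then $|S|<w$. By maximality, each $i\notin S$ lies in at most a fraction $1/(4R)$ of those members.

Delete $S$ from those members. Let $p$ be the mean of the resulting indicator vectors, and let $x\ne0$ be one of them. Then $4Rp\in[0,1]^N$ and $\|W^\top(x-p)\|_\infty\le n^{-2}$. Since $\phi_\tau$ is 1-Lipschitz and $g_\tau$ is convex,
$$1-\gamma-\frac1n\le g_\tau(p)\le\Big(1-\frac1{4R}\Big)g_\tau(0)+\frac1{4R}\,g_\tau(4Rp)\le\frac14+\gamma .$$
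This is a contradiction.

For the last claim, shift and rescale the score to obtain (2) with $R=(1+2\varepsilon)/(1-2\varepsilon)$. ∎

**Example 2.** For an integer $R$, split the variables into $\lceil n/R\rceil$ blocks of size at most $R$, with sums $s_1,s_2,\dots$. The score
$$s_1+\sum_{p\ge2}\Big(s_p-R\sum_{t<p}s_t\Big)_+$$
equals the first nonzero block sum, or $0$ if there is none. It satisfies (2) with $\lceil n/R\rceil-1$ hidden units. So at $\tau=0$, Theorem 4 is tight up to logarithmic factors for all $R\le n$.

## 5 Comparison to Networks with Visible Connections

If the visible units may be connected, the score becomes
$$g=q+\sum_{j=1}^m(L_j)_+$$
with $q$ a multilinear quadratic polynomial. Up to complementing the variables and changing sign, the identity $g=\mathrm{OR}_n$ is what Anthony et al. (2016) call a *$y$-linear quadratisation* of the positive monomial.

Let $S(N)$ be the least number of affine functions such that, for each edge of the $N$-cube, one of them has strictly opposite signs at its two ends. Clearly $S(N)\le N$. Xie (2026, Theorem 1) proves that $S(N)\ge N^{1-C/\sqrt{\log N}}$ for an absolute constant $C$ and all large $N$.

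The argument of Anthony et al. for parity does not apply directly, because a clause is constant on every face that misses the origin. Theorem 1 supplies the missing step.

**Theorem 5.** *Let $n\ge3$. If $q+\sum_{j=1}^m(L_j)_+=\mathrm{OR}_n$ on $\{0,1\}^n$, then $m\ge S(\lfloor n/3\rfloor)$. In particular, $m\ge n^{1-o(1)}$.*

*Proof.* Put $N=\lfloor n/3\rfloor$. Take a maximal matching in the graph of pairs $\{i,i'\}$ whose coefficient $q_{ii'}$ is nonzero.

Suppose that it has fewer than $N$ edges. Set the matched variables to zero. Then $q$ becomes affine, leaving an RBM for a clause on at least $n-2N+2$ variables. Theorem 1 gives $m\ge N\ge S(N)$.

Otherwise take $N$ matched pairs and set all other variables to $1$. The clause is then satisfied, so the convex function $F=\sum_j(L_j)_+$ equals $1-q$ at the remaining vertices. In each pair, impose $x_{i'}=x_i$ if $q_{ii'}<0$, and $x_{i'}=1-x_i$ if $q_{ii'}>0$. This embeds an $N$-cube affinely.

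An edge $yy'$ of this cube is a diagonal of a square in two matched coordinates $i,i'$. Let $z,z'$ be the other corners and $o$ the centre. By our choice of diagonal,
$$F(y)+F(y')-F(z)-F(z')=|q_{ii'}|>0.$$
If no $L_j$ had strictly opposite signs at $y$ and $y'$, then $F$ would be affine on the segment between them. This would give
$$F(y)+F(y')=2F(o)\le F(z)+F(z'),$$
a contradiction. So the $L_j$ slice every edge of the $N$-cube. ∎

Any improvement for $S$ carries over. For instance, the bound $S(N)=\Omega(N/\log N)$ of Wang and Zhang, as reported in arXiv:2612.37914, places Ishikawa's construction within a factor $O(\log n)$ of optimal.

The number of hidden units needed to represent one clause exactly is summarised below.

| Connections beyond an RBM | Hidden units | Source |
|---|---|---|
| none | exactly $n-1$ | Tran; Theorem 1 |
| hidden–hidden | exactly $n-1$ | Tran; proof of Theorem 1 |
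| visible–visible | between $n^{1-o(1)}$ and $\lfloor(n-1)/2\rfloor$ | Theorem 5; Ishikawa |
| both | exactly $\lceil\log n\rceil-1$ | Boros et al. |

## 6 Conclusion

The SDNF encoding of an implication uses the least possible number of hidden units. Approximation begins to help at error $n^{-\Theta(n)}$, but for fixed error it saves at most a factor $O(\log^2n)$. An exact encoding of logarithmic size requires lifting both restrictions of the RBM.

Two gaps remain. For fixed $0<\varepsilon<1/2$, we place $m(n,\varepsilon)$ between $\Omega(n/\log^2n)$ and $(1-\Omega(1))n$, without deciding whether it is linear. We also do not decide whether Ishikawa's count is exactly optimal in its model.
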